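# The Exact Minimax Constant for Locating Multiple Change Points in Independent Functional Data with Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Feng and Zhu (2025) locate a fixed number of mean changes in independent curves with finite second moments. Their error is of smaller order than a window length that must exceed $\sqrt n$. This paper finds the smallest possible error in that model, including its leading constant, and allows the number $K$ of changes to grow and the jumps to shrink. The constant is an explicit integral $\mathcal C_k$ of the $k$th jump and the two adjacent covariance operators.

Suppose that jumps and covariance traces are bounded. Let the segments have length at least $d\le n/(2K+1)$ and the jumps have size at least $\kappa$, with $d\kappa^2\gg\log\{n/(\alpha d)\}$ and $\alpha\le1/2$. Under a regularity condition, the minimax simultaneous error at confidence $1-\alpha$ is $\{1+o(1)\}\log(K/\alpha)/(2\mathcal C_k)$ as $K/\alpha\to\infty$. The condition holds when there are finitely many covariance operators and the jumps lie in a fixed finite-dimensional space with finite Mahalanobis norm. One procedure attains this error without knowing $K$, the means or the covariances. For injective covariances, we also determine which finite-dimensional linear reductions preserve the constant.

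**Keywords:** Functional data analysis, Change point detection, Chernoff information, Dimension reduction, Minimax constant.

## 1 Introduction

In functional data analysis each observation is a curve, and inference often starts from finitely many linear scores. For changes in the mean curve, Berkes et al. (2009) used principal component scores, while Aue et al. (2018) dated a single change without any reduction. Yu et al. (2025) proposed projecting on the span of the jumps, which they call the Adjacent Deviation Subspace (ADS). Their Theorem 4.1 assumes independence, finite second moments, and a fixed number $K$ of fixed jumps at distances of order $n$. It states that their MPULSE criterion recovers $K$ and has location error $o_p(\tilde\alpha_n)$, where the window $\tilde\alpha_n$ grows faster than $\sqrt n\log^2n$.

For scalar and vector data with light tails, the optimal orders of magnitude are known. With minimal spacing $d$, minimal jump $\kappa$ and unit variance, scalar changes can be recovered when $d\kappa^2$ is a large multiple of $\log(n/d)$. The largest location error then has order $\kappa^{-2}\log K$ (Cho and Kirch, 2022; Verzelen et al., 2023). Pilliat et al. (2023) treat high dimensions, Li et al. (2023) study testing under heavy tails, and Davis and Walther (2026) obtain optimal constants for detection.

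For multiple functional changes, Rice and Zhang (2022) and Zhao and Feng (2026) analyze versions of binary segmentation. The strongest guarantees that we know are those of Kutta et al. (2025). They locate a jump $\delta_k$ within an unspecified multiple of $\|\delta_k\|^{-2}\log n$ under Gaussian errors, and within a power of $n$ under polynomial moments. Two questions remain. First, what is the best simultaneous accuracy when only second moments exist? Second, does a reduction that preserves the locations of the changes also preserve the accuracy with which they can be found?

This paper answers both questions for independent curves with bounded jumps and covariance traces. We attach to each change its Moment Chernoff Information (MCI), denoted by $\mathcal C_k$. We then construct an estimator and simultaneous confidence intervals from quadratic scores learned on the data. Under the signal and regularity conditions of Theorem 4.3, with probability at least $1-\alpha$,
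$$
\hat K=K,\qquad |\hat z_k-z_k|\le\{1+o(1)\}\frac{\log(K/\alpha)}{2\mathcal C_k}\quad\text{for all }k,
$$
and no estimator has a smaller worst-case constant. For a common covariance $\Sigma$, the denominator is $\log(1+\|\Sigma^{-1/2}\delta_k\|^2/4)$. If $\Sigma$ is injective, the ADS preserves these constants exactly when it is spanned by eigenfunctions of $\Sigma$. In the setting of Yu et al. (2025), our estimator has error $O_p(1)$ with no additional assumption.

Several ingredients come from earlier work.

- Nishiyama (2020) found the least Hellinger distance between scalar laws with given means and variances.
- Bach (2022) bounds divergences through moment matrices. The extremal pair in Theorem 2.1 is a Hilbert space version of the reverse test of Matsumoto (2013).
- Testing convex classes of laws by scores with bounded expectations follows Le Cam and Birgé; see Goldenshluger et al. (2015).
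- Confidence sets obtained by inverting change point tests appear in Siegmund (1988). Puhalskii and Spokoiny (1998) study large-deviation efficiency, including a single change model.

Our contribution is the exact constant for multiple changes over second-moment classes, and its attainment with unknown infinite-dimensional parameters.

Section 2 introduces MCI and estimates the associated scores. Section 3 gives a test that counts the changes. Section 4 presents the location estimator and its optimality, and Section 5 discusses limitations. The Supplementary Material contains the proofs.

## 2 Moment Chernoff Information (MCI)

### 2.1 Notation and Problem Setup

Let $\mathcal H=L^2(\mathcal T)$, or any other real separable Hilbert space. We suppress the argument of a curve. For operators, $A\preceq B$ means that $B-A$ is nonnegative. For a nonnegative trace-class operator $\Sigma$, let $\mathcal M(\mu,\Sigma)$ be the set of laws on $\mathcal H$ with mean $\mu$ and covariance operator $\preceq\Sigma$.

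We observe independent curves $Y_1,\dots,Y_n$. There are integers $0=z_0<z_1<\dots<z_{K+1}=n$ such that
$$
Y_i\sim P^{(k)}\in\mathcal M(\mu^{(k)},\Sigma^{(k)})\qquad\text{for }z_{k-1}<i\le z_k. \tag{2.1}
$$
The jumps are $\delta_k=\mu^{(k+1)}-\mu^{(k)}\ne0$, and the ADS is $\mathbb S=\operatorname{Span}\{\delta_1,\dots,\delta_K\}$. All these quantities may depend on $n$.

**Assumption 2.1.** For an integer $d$, numbers $M,\kappa>0$, and all $k$,
$$
z_k-z_{k-1}\ge d,\qquad \kappa\le\|\delta_k\|\le M,\qquad \operatorname{tr}\Sigma^{(k)}\le M^2 .
$$

### 2.2 Concept of MCI

Consider two means $\mu_0\neq\mu_1$ and bounded nonnegative operators $\Sigma_0,\Sigma_1$. Put $\delta=\mu_1-\mu_0$. For $0<t<1$, define
$$
\bar\Sigma_t=t\Sigma_0+(1-t)\Sigma_1,\qquad D_t=\sup_{v\in\mathcal H}\{2\langle\delta,v\rangle-\langle v,\bar\Sigma_tv\rangle\},\qquad g_t=\frac1{1+t(1-t)D_t}.
$$
Thus $D_t$ is the squared Mahalanobis norm $\|\bar\Sigma_t^{-1/2}\delta\|^2$, which may be infinite. For $0<s<1$, let $\rho_s$ be the Beta$(s,1-s)$ law, with density $\pi^{-1}\sin(\pi s)\,t^{s-1}(1-t)^{-s}$.

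**Definition 2.1.** The Moment Chernoff Information is
$$
\mathcal C(\delta,\Sigma_0,\Sigma_1)=-\log\inf_{0<s<1}A_s,\qquad A_s=\int_0^1g_t\,\rho_s(dt).
$$
For $\gamma>0$, its ridge version is $\mathcal C^\gamma=\mathcal C(\delta,\Sigma_0+\gamma I,\Sigma_1+\gamma I)$. We write $\mathcal C_k$ and $\mathcal C_k^\gamma$ for the values at $(\delta_k,\Sigma^{(k)},\Sigma^{(k+1)})$.

The Chernoff information of two laws with densities $p_0,p_1$ is $-\log\inf_{0<s<1}\int p_0^{1-s}p_1^s$. The next theorem explains the name MCI.

**Theorem 2.1.** *Let $\Sigma_0,\Sigma_1$ be trace class. Every pair $P_i\in\mathcal M(\mu_i,\Sigma_i)$, $i=0,1$, satisfies $\int p_0^{1-s}p_1^s\le A_s$, and one pair attains equality for all $s$. Hence $\mathcal C$ is the least Chernoff information between the two classes. If $\Sigma_0=\Sigma_1=\Sigma$, then*
$$
2\mathcal C=\log\bigl(1+\|\Sigma^{-1/2}\delta\|^2/4\bigr). \tag{2.2}
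$$

To use this information we need suitable scores. Suppose that $\Sigma_0,\Sigma_1\succeq\tau I$ for some $\tau>0$, fix $s$, and put $w_t=\bar\Sigma_t^{-1}\delta$. Define
$$
\begin{aligned}
Q_0(y)&=\int(1-t)g_t^2\{1+t\langle w_t,y-\mu_0\rangle\}^2\rho_s(dt),\\
Q_1(y)&=\int t\,g_t^2\{1-(1-t)\langle w_t,y-\mu_1\rangle\}^2\rho_s(dt),\\
a_0&=\int(1-t)g_t^2\{1+t^2\langle w_t,\Sigma_0w_t\rangle\}\rho_s(dt),\\
a_1&=\int t\,g_t^2\{1+(1-t)^2\langle w_t,\Sigma_1w_t\rangle\}\rho_s(dt).
\end{aligned}\tag{2.3}
$$

**Theorem 2.2.** *We have $a_0+a_1=A_s$. The functions $Q_0,Q_1$ are positive, and for all $y\in\mathcal H$ and $b_0,b_1>0$,*
$$
\{Q_0(y)/b_0\}^{1-s}\{Q_1(y)/b_1\}^{s}\ge(b_0+b_1)^{-1}.
$$

**Remark 2.1.** The score $Q_i/a_i$ has expectation at most one under every law with mean $\mu_i$ and covariance $\preceq\Sigma_i$. At the optimal $s$, every curve nevertheless contributes at least $\mathcal C$ to the weighted sum of the two log scores. This pointwise bound is why no tail condition will be needed.

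### 2.3 Estimation of the Scores

Suppose that we have two independent samples of size $h$ from each of $P_0$ and $P_1$. Fix a confidence parameter $\ell\ge1$ and put $N=h/\ell$.

*Pilot means.* Split the first sample from $P_i$ into $G=\lceil8\ell\rceil$ groups of size $\lfloor h/G\rfloor$. For each group mean, find the smallest closed ball centered there that contains more than half of the group means. Let $\tilde\mu_i$ be a center with the least radius (Hsu and Sabato, 2016).

*Clipping.* Set
$$
\tilde\kappa=\|\tilde\mu_1-\tilde\mu_0\|,\qquad\omega=N\tilde\kappa^2,\qquad r=\omega^{1/4}/\tilde\kappa,\qquad\tau=\omega^{-1/8},
$$
and $\psi(y)=(y-\tilde\mu_0)\min\{1,r/\|y-\tilde\mu_0\|\}$. Let $\hat m_i$ and $\hat V_i$ be the empirical mean and covariance of $\psi(Y)$ in the second sample from $P_i$. Put $\hat\Sigma_i=\hat V_i+\tau I$.

*Scores.* Evaluate the quantities of Section 2.2 at $(\hat m_0,\hat m_1,\hat\Sigma_0,\hat\Sigma_1)$ and mark them with hats. Use a minimizer $\hat s$ of $\hat A_s$, and write $\hat A=\hat A_{\hat s}$. Define
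$$
F_i(y)=\frac{\hat Q_i(\psi(y))}{\hat a_i+\tau\hat A(1-\hat A)},\qquad i=0,1. \tag{2.4}
$$
Each $\hat w_t$ lies in the span of the clipped curves, so computing it requires only a finite linear system.

**Theorem 2.3.** *For every $M>0$ and $\gamma,\epsilon\in(0,1)$ there is a number $\omega_1$ with the following property. Let $P_i\in\mathcal M(\mu_i,\Sigma_i)$, where $\operatorname{tr}\Sigma_i\le M^2$, $\|\delta\|\le M$ and $N\|\delta\|^2\ge\omega_1$. Then, with probability at least $1-10e^{-\ell}$, we have $\int F_i\,dP_i\le1$ for $i=0,1$, and*
$$
(1-\hat s)\log F_0(y)+\hat s\log F_1(y)\ge\frac{\mathcal C^\gamma}{1+\epsilon}\qquad\text{for all }y\in\mathcal H.
$$

### 2.4 MCI after Dimension Reduction

For a finite-dimensional subspace $V$, let $\mathcal C^V$ be the MCI of the means and covariances projected on $V$. It is obtained by restricting the supremum in $D_t$ to $v\in V$.

**Theorem 2.4.** *Let $\Sigma_0,\Sigma_1$ be injective. Then $\mathcal C^V\le\mathcal C$, with equality if and only if $\delta\in\bar\Sigma_tV$ for every $t\in(0,1)$. In particular, suppose that all segments have the same injective covariance $\Sigma$. Then $\mathcal C_k^{\mathbb S}=\mathcal C_k$ for all $k$ if and only if $\mathbb S$ is spanned by eigenfunctions of $\Sigma$.*

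## 3 Test for Change Points

This section counts the changes and locates them roughly. Collecting intervals that are significant under a sign test follows Fryzlewicz (2024); see also the aggregation of local tests in Pilliat et al. (2023).

Fix $\beta\in(0,1)$. For a power of two $b\le n/3$, let $B_b=\lceil128\log\{n/(\beta b)\}\rceil$. We use all $b$ with $3bB_b\le n$. Divide time into consecutive cells, each made of $B_b$ blocks of length $b$. A *window* consists of three consecutive complete cells.

Within a window, let $U_l$ be the mean of the $l$th block of the right cell minus the mean of the $l$th block of the left cell. The window is *flagged* if
$$
\max_l\#\{l'\ne l:\langle U_l,U_{l'}\rangle>0\}\ge3B_b/4 .
$$
Let $\hat K$ be the largest number of disjoint flagged windows, with all scales pooled. Among the families of this size, choose one whose longest window is shortest. Let $\tilde z_1<\dots<\tilde z_{\hat K}$ be the first indices of its windows.

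**Theorem 3.1.** *Under model (2.1), including the case $K=0$, we have $\Pr(\hat K\le K)\ge1-\beta$. Moreover, there is an absolute constant $c_0$ such that, if Assumption 2.1 holds and $d\kappa^2\ge c_0M^2\log\{en/(\beta d)\}$, then*
$$
\Pr\bigl(\hat K=K,\ \max_k|\tilde z_k-z_k|\le d/100\bigr)\ge1-2\beta .
$$

**Remark 3.1.** A signal condition of order $\log(n/d)$ is necessary already for scalar Gaussian data (Pilliat et al., 2023; Verzelen et al., 2023).

## 4 Estimate Locations of Change Points: Quadratic Score Criterion

Given scores $F_0,F_1$ and a search region $(u,u']$, define for each integer $z\in(u,u']$
$$
W(z)=\max\Bigl\{\max_{u\le i\le z}\sum_{l=i+1}^{z}\log F_0(Y_l),\ \max_{z\le i\le u'}\sum_{l=z+1}^{i}\log F_1(Y_l)\Bigr\}. \tag{4.1}
$$
The two terms are the cumulative sum statistic of Page (1954), run forward and backward. A large value is evidence against a change at $z$.

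**Algorithm 1.** The inputs are $Y_1,\dots,Y_n$ and levels $\alpha,\beta\in(0,1)$.

1. Compute $\hat K$ and the $\tilde z_k$ as in Section 3. Put $\tilde z_0=0$ and $\tilde z_{\hat K+1}=n$.
2. Let $h$ be the largest power of two not exceeding $\min_k(\tilde z_k-\tilde z_{k-1})/10$. Divide time into new cells $((j-1)h,jh]$.
3. For each $k$, let $j$ index the cell containing $\tilde z_k$. Compute (2.4) with $\ell=\log(60\hat K/\beta)$. Use cells $j-3$ and $j+3$ as the first samples from $P_0$ and $P_1$, and cells $j-2$ and $j+2$ as the second samples.
4. Compute $W$ on the union of cells $j-1,j,j+1$. Let $\hat I_k$ be the smallest interval containing all $z$ with
$$
W(z)\le\max\{\log(12\hat K/\alpha),\ \min W\}.
$$
5. Return $\hat K$, the intervals $\hat I_k$, and their midpoints $\hat z_k$.

If a step is undefined, return $\hat z_k=\tilde z_k$ and $\hat I_k=[1,n]$. The midpoints may be half-integers.

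**Theorem 4.1.** *For every $M>0$ and $\gamma,\epsilon\in(0,1)$ there is a number $\omega_0$ with the following property. Suppose that $K\ge1$, Assumption 2.1 holds, and*
$$
d\kappa^2\ge\omega_0\log\{en/(\beta d)\}. \tag{4.2}
$$

*(a) With probability at least $1-\alpha-3\beta$, we have $\hat K=K$ and, for all $k$, $z_k\in\hat I_k$ and*
$$
|\hat z_k-z_k|\le\tfrac12\operatorname{length}(\hat I_k)\le(1+\epsilon)\frac{\log(12K/\alpha)}{2\mathcal C_k^\gamma}.
$$

*(b) For every $\alpha'\in(0,\alpha]$, with probability at least $1-\alpha'-3\beta$, we have $\hat K=K$ and $|\hat z_k-z_k|\le(1+\epsilon)\log(12K/\alpha')/\mathcal C_k^\gamma$ for all $k$.*

The algorithm uses none of $M,\gamma,\epsilon,d,\kappa$, and the theorem does not restrict the dimension of the ADS. In the setting of Yu et al. (2025), it gives the following result.

**Corollary 4.1.** *Let $K$ and the segment laws be fixed, with finite second moments, and let $(z_k-z_{k-1})/n\to c_k>0$. Take $\beta=1/n$ and a fixed $\alpha$. Then $\Pr(\hat K=K)\to1$, $\max_k|\hat z_k-z_k|=O_p(1)$, and*
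$$
\liminf_{n\to\infty}\Pr\Bigl\{|\hat z_k-z_k|\le\frac{\log(12K/\alpha)}{2\mathcal C_k}\text{ for all }k\Bigr\}\ge1-\alpha .
$$
*If $\mathcal C_k=\infty$, then $\Pr(\hat z_k=z_k)\to1$.*

The last statement parallels the perfect classification of curves in Delaigle and Hall (2012).

We next show that the constant cannot be improved. Fix $n,K,d$ and the sequence $(\mu^{(k)},\Sigma^{(k)})_{k\le K+1}$. Let $\mathcal P$ be the class of all models (2.1) with these parameters whose segments have length at least $d$.

**Theorem 4.2.** *For every $\epsilon\in(0,1)$ and $\bar{\mathcal C}<\infty$ there is a number $x_0>0$ with the following property. Suppose that $n\ge(2K+1)d$, $\max_k\mathcal C_k\le\bar{\mathcal C}$ and $x_0\le x\le d\min_k\mathcal C_k$. Then every estimator, even one that knows the parameters of $\mathcal P$, satisfies*
$$
\sup_{P\in\mathcal P}P\Bigl(\max_k2\mathcal C_k|\hat z_k-z_k|\ge x\Bigr)\ge1-\exp\{-Ke^{-(1+\epsilon)x}\}.
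$$
*If the $\Sigma^{(k)}$ are injective and the estimator uses only the projections of the curves on a fixed finite-dimensional space $V$, the same statement holds with $\mathcal C_k^V$ in place of $\mathcal C_k$ throughout.*

To match the two bounds, the ridge in Theorem 4.1 must be removable uniformly in $k$ and $n$. The next assumption ensures this.

**Assumption 4.1.** One of the following conditions holds.

(i) The $\Sigma^{(k)}$ belong to a fixed finite family, and $\mathbb S$ lies in a fixed finite-dimensional space $\mathbb S_0$. For each adjacent pair of covariance operators, $D_{1/2}$ is finite for every $\delta\in\mathbb S_0$.

(ii) The space $\mathcal H$ is finite-dimensional, and the eigenvalues of all the $\Sigma^{(k)}$ are bounded below by a fixed positive number.

Let $R_n$ be the infimum of all $x$ for which some estimator satisfies
$$
\inf_{P\in\mathcal P}P\Bigl(\hat K=K,\ \max_k2\mathcal C_k|\hat z_k-z_k|\le x\Bigr)\ge1-\alpha .
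$$

**Theorem 4.3.** *Suppose that Assumption 2.1 holds with a fixed $M$ and that Assumption 4.1 holds. Let $n\ge(2K+1)d$, $\alpha\le1/2$, $K/\alpha\to\infty$ and $d\kappa^2/\log\{en/(\alpha d)\}\to\infty$. Then*
$$
\frac{R_n}{\log(K/\alpha)}\to1 .
$$
*Algorithm 1 with levels $(\alpha/2,\alpha/6)$ attains this limit.*

**Remark 4.1.** Consider Theorem 4.3 with a common covariance $\Sigma$ and jumps tending uniformly to zero. By (2.2), the minimax error is
$$
\{4+o(1)\}\log(K/\alpha)/\|\Sigma^{-1/2}\delta_k\|^2 .
$$
The proof of Theorem 4.2 applies unchanged to Gaussian segment laws, whose Chernoff information is $\|\Sigma^{-1/2}\delta_k\|^2/8$. The same expression is therefore the minimax error for Gaussian curves. For small jumps, heavy tails cost nothing in the leading constant.

**Remark 4.2.** The ADS preserves the locations of the changes, as Yu et al. (2025) state, but it need not preserve the attainable accuracy. One of their simulation designs has $\Sigma=\operatorname{diag}(2^{-i})$ and a jump of $0.1$ in each of the first ten coordinates. The squared Mahalanobis norm is $20.46$ before projection and about $1.001$ after it. By (2.2) and Theorem 4.2, projecting on the true ADS multiplies the minimax constant by about $8.1$.

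## 5 Conclusion

Under the conditions of Theorem 4.3, the best simultaneous accuracy for functional change points is determined to first order by one explicit integral of the first two moments. Quadratic scores learned from neighboring observations attain it. The same integral measures the loss caused by a linear dimension reduction.

The results have several limitations. We assume independence, bounded jumps and bounded traces. Condition (4.2) combines the shortest segment with the smallest jump, whereas Kutta et al. (2025) allow dependence and a separate condition for each change. We do not determine the sharp constant in the signal condition. Finally, the constants $c_0$ and $\omega_0$ are conservative, and we make no claim about performance in small samples.

## Supplementary Material: Proofs

### S.1 Elementary facts

For $p,q\ge0$, with the convention $0/0=0$,
$$
H_t(p,q):=\min_{f\in\mathbb R}\Bigl\{\frac{pf^2}{1-t}+\frac{q(1-f)^2}{t}\Bigr\}=\frac{pq}{(1-t)q+tp},\qquad\int H_t(p,q)\rho_s(dt)=p^{1-s}q^s. \tag{S.1}
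$$
The minimum is attained in $[0,1]$. For the integral, substitute $y=t/(1-t)$ and use $\int_0^\infty y^{s-1}(1+y)^{-1}dy=\pi/\sin(\pi s)$.

We also use three facts about Definition 2.1.

**(F1)** If two triples satisfy $D_t'\ge\theta D_t$ for all $t$, where $\theta\in(0,1]$, then $\mathcal C'\ge\theta\mathcal C$. Indeed, $1+\theta y\ge(1+y)^\theta$ gives $g_t'\le g_t^\theta$, and Jensen's inequality gives $A_s'\le A_s^\theta$.

**(F2)** As $\gamma\downarrow0$, the ridge versions satisfy $D_t^\gamma\uparrow D_t$, $A_s^\gamma\downarrow A_s$ and $\mathcal C^\gamma\uparrow\mathcal C$. The first and last statements follow by exchanging two suprema, and the second by dominated convergence.

**(F3)** If $D_t$ is bounded and continuous in $t$, then $\inf_sA_s$ is attained. Indeed, $A_s$ is continuous, is at most one, and tends to one as $s\to0$ or $s\to1$. In particular, $\hat s$ exists.

### S.2 Proof of Theorem 2.1

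For affine functions $f=c+\langle v,\cdot\rangle$ and $f'=c'+\langle v',\cdot\rangle$, put
$$
\Phi_i(f,f')=f(\mu_i)f'(\mu_i)+\langle v,\Sigma_iv'\rangle .
$$
Minimizing first over $c$ and then over the scale of $v$ gives
$$
\inf_f\Bigl\{\frac{\Phi_0(f,f)}{1-t}+\frac{\Phi_1(1-f,1-f)}{t}\Bigr\}=\inf_v\Bigl\{(1-\langle v,\delta\rangle)^2+\frac{\langle v,\bar\Sigma_tv\rangle}{t(1-t)}\Bigr\}=g_t. \tag{S.2}
$$
If $P_i\in\mathcal M(\mu_i,\Sigma_i)$, then $\int f^2dP_i\le\Phi_i(f,f)$. Hence $\int H_t(p_0,p_1)\le g_t$. Integrating against $\rho_s$ and using (S.1) proves the inequality.

*The extremal pair.* Let $\mathcal K$ be the Hilbert space obtained by completing the affine functions under $\Phi_0+\Phi_1$, modulo null elements. There is an operator $0\preceq T\preceq I$ on $\mathcal K$ such that
$$
\Phi_1=\langle\cdot,T\cdot\rangle_{\mathcal K},\qquad \Phi_0=\langle\cdot,(I-T)\cdot\rangle_{\mathcal K}.
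$$
Let $\nu$ be the spectral measure of $T$ at the constant function $\mathbf 1$. The map $U\varphi=\varphi(T)\mathbf 1$ is an isometry from $L^2([0,1],\nu)$ into $\mathcal K$. The projection $\Pi=UU^*$ commutes with $T$.

Write $f_v=\langle v,\cdot\rangle$. For an orthonormal basis $(\phi_j)$ of $\mathcal H$,
$$
\sum_j\|U^*f_{\phi_j}\|^2\le\sum_{i=0}^1(\|\mu_i\|^2+\operatorname{tr}\Sigma_i)<\infty .
$$
Thus $X(u)=\sum_j(U^*f_{\phi_j})(u)\phi_j$ belongs to $L^2(\nu;\mathcal H)$, and $\langle v,X\rangle=U^*f_v$.

Put $\nu_0(du)=(1-u)\nu(du)$ and $\nu_1(du)=u\,\nu(du)$. These are probability measures, because $\Phi_i(\mathbf 1,\mathbf 1)=1$. Moreover,
$$
\int\langle v,X\rangle d\nu_1=\langle f_v,T\mathbf 1\rangle_{\mathcal K}=\langle v,\mu_1\rangle,\qquad
\int\langle v,X\rangle^2d\nu_1=\langle\Pi f_v,T\Pi f_v\rangle_{\mathcal K}\le\Phi_1(f_v,f_v).
$$
The same calculation applies to $\nu_0$, with $I-T$ in place of $T$. Hence the law $P_i$ of $X$ under $\nu_i$ belongs to $\mathcal M(\mu_i,\Sigma_i)$.

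Let $\varphi(u)$ attain the minimum that defines $H_t(1-u,u)$. At $f=U\varphi$, the functional in (S.2) equals $\int H_t(1-u,u)\,d\nu$. Affine functions are dense in $\mathcal K$, so this value is at least $g_t$. By (S.1),
$$
\int(1-u)^{1-s}u^s\,d\nu\ge A_s .
$$
Passing to the laws of $X$ cannot decrease this affinity, by the conditional Hölder inequality. So $(P_0,P_1)$ attains equality.

*Common covariance.* By the equality just proved, $A_s$ is convex in $s$. If $\Sigma_0=\Sigma_1$, then $D_t\equiv D$ and $A_s=A_{1-s}$, so $s=1/2$ is optimal. Substituting $t=\sin^2\theta$ gives
$$
A_{1/2}=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{1+(D/4)\sin^22\theta}=(1+D/4)^{-1/2}.\qquad\square
$$

### S.3 Proof of Theorem 2.2

Since $\langle w_t,\bar\Sigma_tw_t\rangle=D_t$, the integrands of $a_0$ and $a_1$ add up to $g_t^2\{1+t(1-t)D_t\}=g_t$. This proves the first claim.

Fix $y$ and put $f_t=(1-t)g_t\{1+t\langle w_t,y-\mu_0\rangle\}$. Since $\langle w_t,\delta\rangle=D_t$,
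$$
1-f_t=tg_t\{1-(1-t)\langle w_t,y-\mu_1\rangle\}.
$$
By (S.1), for every $q>0$,
$$
Q_0(y)+qQ_1(y)=\int\Bigl\{\frac{f_t^2}{1-t}+\frac{q(1-f_t)^2}{t}\Bigr\}\rho_s(dt)\ge q^s .
$$
Both scores are finite. Letting $q\to0$ and $q\to\infty$ shows that both are positive. Taking $q=b_1Q_0(y)/\{b_0Q_1(y)\}$ gives the stated inequality. $\square$

### S.4 Proof of Theorem 2.3

We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994). Let $\xi_1,\dots,\xi_h$ be i.i.d., with $\|\xi_1\|\le a$ and $E\|\xi_1\|^2\le\sigma^2$. With probability at least $1-2e^{-\ell}$, their average lies within $c(\sigma\sqrt{\ell/h}+a\ell/h)$ of its mean, where $c$ is absolute.

Below, $\lesssim$ hides constants that depend only on $M$ and $\gamma$, and $\omega_1$ is taken as large as needed. In particular, $N\ge\omega_1/M^2\ge9$.

*Step 1: pilot means.* Each group has at least $N/18$ observations. By Chebyshev's inequality, each group mean is within $R=2M\sqrt{18/N}$ of $\mu_i$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are that close with probability at least $1-e^{-\ell}$. In that case the selected ball has radius at most $2R$ and contains one of these means. Therefore
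$$
\|\tilde\mu_i-\mu_i\|\le3R\le\|\delta\|/4 .
$$
Condition on pilot samples for which this holds for $i=0,1$. Then $\|\delta\|/2\le\tilde\kappa\le2\|\delta\|$ and $\omega\ge\omega_1/4$. Also $\|\mu_i-\tilde\mu_0\|\le2M$ and $E_i\|Y-\tilde\mu_0\|^2\le5M^2$, where $E_i$ is expectation for $Y\sim P_i$.

*Step 2: effect of clipping.* Let $m_i$ and $V_i$ be the mean and covariance of $\psi(Y)$ under $P_i$. Since $\|\psi(y)-(y-\tilde\mu_0)\|\le\|y-\tilde\mu_0\|^2/r$,
$$
\|m_i-(\mu_i-\tilde\mu_0)\|\le5M^2/r\lesssim\|\delta\|\omega^{-1/4}.
$$
Let $\chi\in[0,1]$ be the clipping factor. Then
$$
\psi(Y)-(\mu_i-\tilde\mu_0)=\chi\,(Y-\mu_i)-(1-\chi)(\mu_i-\tilde\mu_0),
$$
and $P_i(\chi<1)\le5M^2/r^2$. Hence, for every unit vector $v$,
$$
\langle v,V_iv\rangle^{1/2}\le\langle v,\Sigma_iv\rangle^{1/2}+2\sqrt5M^2/r .
$$
It follows that $V_i\preceq\Sigma_i+O(\omega^{-1/4})I$.

*Step 3: sampling error.* Apply Bernstein's inequality to $\psi(Y)$, and to $\psi(Y)\otimes\psi(Y)$ in the Hilbert–Schmidt norm. We have $\|\psi\|\le r$, $E_i\|\psi\|^4\le5M^2r^2$ and $r/\sqrt N=\omega^{-1/4}$. Put $e_i=m_i-\hat m_i$. With probability at least $1-8e^{-\ell}$, for both $i$,
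$$
\|e_i\|\lesssim N^{-1/2}\lesssim\|\delta\|\omega^{-1/2},\qquad\|\hat V_i-V_i\|_{\rm op}\lesssim\omega^{-1/4}.
$$
Recall that $\tau=\omega^{-1/8}$. For large $\omega_1$, and with $\hat\delta=\hat m_1-\hat m_0$, we obtain
$$
V_i+e_i\otimes e_i\preceq\hat\Sigma_i\preceq\Sigma_i+\gamma I,\qquad\|\hat\delta-\delta\|\lesssim\|\delta\|\omega^{-1/4}. \tag{S.3}
$$
Since $D_t^\gamma\ge\|\delta\|^2/(M^2+\gamma)$, we have, uniformly in $t$,
$$
\hat D_t^{1/2}\ge\|(\bar\Sigma_t+\gamma I)^{-1/2}\hat\delta\|\ge(D_t^\gamma)^{1/2}-\gamma^{-1/2}\|\hat\delta-\delta\|\ge\{1-O(\omega^{-1/4})\}(D_t^\gamma)^{1/2}. \tag{S.4}
$$
By (F1), $\hat{\mathcal C}=-\log\hat A\ge\{1-O(\omega^{-1/4})\}\mathcal C^\gamma$.

*Step 4: expectations of the scores.* Because $\hat\Sigma_i\succeq\tau I$, we have $\tau\|\hat w_t\|^2\le\hat D_t$. By (S.4), $\|\delta\|\lesssim\hat D_t^{1/2}$. Therefore
$$
|\langle\hat w_t,e_i\rangle|\lesssim\omega^{-7/16}\hat D_t,
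$$
and the left side is at most $\tau\hat D_t/2$ for large $\omega_1$.

Expand the squares in (2.3). Bound the quadratic terms by (S.3), and use $t(1-t)\hat D_t\hat g_t=1-\hat g_t$ in the linear terms. This gives
$$
E_i\hat Q_i(\psi(Y))\le\hat a_i+\tau\int\hat g_t(1-\hat g_t)\rho_{\hat s}(dt)\le\hat a_i+\tau\hat A(1-\hat A),
$$
where the last step is Jensen's inequality. Thus $\int F_i\,dP_i\le1$.

*Step 5: the pointwise bound.* The two denominators in (2.4) add up to
$$
\hat A\{1+2\tau(1-\hat A)\}\le\hat A^{1-2\tau}.
$$
By Theorem 2.2, $(1-\hat s)\log F_0+\hat s\log F_1\ge(1-2\tau)\hat{\mathcal C}$. For large $\omega_1$, this is at least $\mathcal C^\gamma/(1+\epsilon)$. $\square$

### S.5 Proof of Theorem 2.4

Clearly $D_t^V\le D_t$, so $\mathcal C^V\le\mathcal C$. Both covariance forms are positive definite on $V$. The restricted supremum therefore has a unique maximizer $v_t$, which extends continuously to $t\in[0,1]$.

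We have $D_t^V=D_t$ exactly when $v_t$ is an unrestricted maximizer, that is, when $\bar\Sigma_tv_t=\delta$. This is equivalent to $\delta\in\bar\Sigma_tV$. If it holds for all $t$, then $\mathcal C^V=\mathcal C$.

If it fails for one $t$, it fails on an open interval, by continuity. Then $A_s^V>A_s$ for every $s$. By (F3), $\inf_sA_s^V$ is attained, so $\mathcal C^V<\mathcal C$.

For a common covariance, equality for all $k$ means that $\mathbb S\subset\Sigma\mathbb S$. The two spaces have the same dimension, so this means $\Sigma\mathbb S=\mathbb S$. Since $\Sigma$ is self-adjoint and injective, this holds exactly when $\mathbb S$ is spanned by eigenfunctions. $\square$

### S.6 Proof of Theorem 3.1

Put $x_b=n/(\beta b)\ge3$. In a window contained in one segment, the $U_l$ are independent and symmetric. Given $U_l$, the number of positive inner products is stochastically at most Binomial$(B_b,1/2)$. By Hoeffding's inequality, the window is flagged with probability at most $B_be^{-B_b/8}$.

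There are at most $n/(bB_b)$ windows at scale $b$. The probability that any window inside a single segment is flagged is therefore at most
$$
\sum_b(n/b)x_b^{-16}\le\sum_b\beta b/n\le\beta .
$$
Outside this event, disjoint flagged windows contain distinct change points. Hence $\hat K\le K$.

For the second claim, let $L=\log\{en/(\beta d)\}$. Let $b$ be the largest power of two not exceeding $d/(c_1L)$, where $c_1$ is a large absolute constant. It exists if $c_0\ge c_1$, because $\kappa\le M$. We have
$$
\log x_b\le L+\log(2c_1L)\le(2+\log2c_1)L .
$$
Hence $bB_b\le d/300$ for large $c_1$. Taking $c_0=256c_1$ also gives $b\kappa^2\ge128M^2$.

For each $k$, consider the window at this scale whose middle cell contains $z_k$. These $K$ windows are disjoint and have length at most $d/100$. In the $k$th one, $EU_l=\delta_k$ and
$$
\Pr(\|U_l-\delta_k\|\ge\|\delta_k\|/2)\le8M^2/(b\kappa^2)\le1/16 .
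$$
By Hoeffding's inequality, at least $7B_b/8$ of the $U_l$ satisfy $\|U_l-\delta_k\|<\|\delta_k\|/2$, except with probability $e^{-B_b/128}\le1/x_b$. Any two such vectors have a positive inner product. Since $7B_b/8-1\ge3B_b/4$, the window is then flagged.

The total failure probability for these windows is at most $K/x_b\le\beta$. So, with probability at least $1-2\beta$, the chosen family consists of $K$ disjoint windows of length at most $d/100$, each containing a change point. The $k$th must contain $z_k$. $\square$

### S.7 Proofs of Theorem 4.1 and Corollary 4.1

Condition (4.2) is preserved when $d$ increases. We may therefore take $d$ to be the true minimal segment length.

*Step 1: finitely many designs.* For large $\omega_0$, Theorem 3.1 applies. On its event, $\hat K=K$ and $0.049d<h\le0.102d$. Thus $h$ has at most two possible values. Since $d/100<h$, the index $j$ differs by at most one from the index of the cell containing $z_k$.

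For each $k$, the pair $(h,j)$ therefore belongs to a deterministic set of at most six pairs. We analyze Steps 3 and 4 of the algorithm for each fixed pair, with $\hat K$ replaced by $K$, and then take a union bound. No independence from the preliminary segmentation is needed.

*Step 2: the scores.* For a fixed pair, cells $j-3,\dots,j+3$ lie within distance $5h<d$ of $z_k$. The two left training cells lie in segment $k$, and the two right ones lie in segment $k+1$. The search region contains $z_k$ and no other change point.

Since $K\le n/d$, we have $\ell\le5\log\{en/(\beta d)\}$. Hence $(h/\ell)\|\delta_k\|^2\ge\omega_0/110$, and Theorem 2.3 applies for large $\omega_0$. Its conclusion holds for all $k$ and all pairs, except with probability $60Ke^{-\ell}=\beta$.

*Step 3: coverage.* Fix a pair, and condition on training data for which the conclusion of Theorem 2.3 holds. The observations in the search region are independent of these data. The products of $F_0(Y_l)$ taken leftward from $z_k$ form a nonnegative supermartingale started at one. So do the products of $F_1(Y_l)$ taken rightward from $z_k+1$. Ville's maximal inequality gives
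$$
\Pr\{W(z_k)\ge y\}\le2e^{-y}. \tag{S.5}
$$

*Step 4: length.* For $z<z'$ in the search region, (4.1) and Theorem 2.3 give
$$
(1-\hat s)W(z')+\hat sW(z)\ge\sum_{l=z+1}^{z'}\{(1-\hat s)\log F_0(Y_l)+\hat s\log F_1(Y_l)\}\ge\frac{(z'-z)\,\mathcal C_k^\gamma}{1+\epsilon}.
$$
Thus the set $\{W\le y\}$ has diameter at most $(1+\epsilon)y/\mathcal C_k^\gamma$.

*Step 5: conclusion.* Take $y=\log(12K/\alpha')$ with $\alpha'\le\alpha$. Summing (S.5) over at most $6K$ pairs costs $\alpha'$. Hence, with probability at least $1-\alpha'-3\beta$, all the preceding events hold and $W(z_k)<y$ for every $k$.

On this event, $z_k$ and all the points defining $\hat I_k$ lie in $\{W\le y\}$. This proves (b). If $\alpha'=\alpha$, then $\hat I_k$ is the convex hull of $\{W\le y\}$ and contains $z_k$. This proves (a). $\square$

In Corollary 4.1, let $\Sigma^{(k)}$ be the true covariances. Then $M$ and $\kappa$ are fixed and $d$ has order $n$. So (4.2) holds eventually for every fixed $\gamma$ and $\epsilon$. Part (b) gives $\Pr(\hat K=K)\to1$ and tightness of the errors.

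The errors are multiples of $1/2$. By (F2), we may take $\gamma$ and $\epsilon$ so small that the bound in (a) admits no such multiple larger than $\log(12K/\alpha)/(2\mathcal C_k)$. This proves the displayed statement. If $\mathcal C_k=\infty$, then for every $\alpha'$ the bound in (b) is below $1/2$ when $\gamma$ is small. $\square$

### S.8 Proof of Theorem 4.2

We need a converse to Chernoff's bound that is uniform over small informations. Its proof uses the classical tilting argument of Shannon et al. (1967).

**Lemma S.1.** *Let two laws with densities $p_0,p_1$ have Chernoff information $c<\infty$. For every integer $J\ge1$ and $\theta\in(0,1/2)$,*
$$
\int\min(p_0^{\otimes J},p_1^{\otimes J})\ge\exp\bigl\{-(1+2\theta)Jc-\theta^{-1}\sqrt{2J(e^c-1)}\bigr\}.
$$

*Proof.* The function $\varphi(s)=\log\int_{\{p_0p_1>0\}}p_0^{1-s}p_1^s$ is convex on $[0,1]$, is smooth in the interior, and takes values in $[-c,0]$. Let $s$ minimize it on $[\theta,1-\theta]$.

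Take expectations under the law with density $e^{-\varphi(s)}p_0^{1-s}p_1^s$, and put $\lambda=\log(p_1/p_0)$. Then $E\lambda=\varphi'(s)$. Also $Ee^{\pm\theta\lambda}=e^{\varphi(s\pm\theta)-\varphi(s)}\le e^c$. Since $\cosh y\ge1+y^2/2$,
$$
E\lambda^2\le2(e^c-1)/\theta^2 .
$$

Let $\zeta(y)=\max\{sy,-(1-s)y\}$. This function is positively homogeneous and 1-Lipschitz. If $\varphi'(s)>0$, then $s=\theta$, and convexity gives $\varphi'(s)\le c/(1-\theta)\le2c$. The case $\varphi'(s)<0$ is symmetric. In all cases, $\zeta(\varphi'(s))\le2\theta c$.

Let $\Lambda$ be a sum of $J$ independent copies of $\lambda$. Then
$$
E\zeta(\Lambda)\le2\theta Jc+\sqrt{JE\lambda^2}.
$$
The integral in the lemma equals $e^{J\varphi(s)}Ee^{-\zeta(\Lambda)}$. Jensen's inequality completes the proof. $\square$

For each odd $k\le K$, give segments $k$ and $k+1$ the extremal pair of Theorem 2.1. These pairs of segments do not overlap. If the last segment is left over, give it the point mass at its mean.

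Put $J_k=\lceil x/\mathcal C_k\rceil\le d$. For even $k$, set $z_k=(2k-1)d$. For odd $k$, set $z_k=(2k-1)d+\eta_kJ_k$, where the $\eta_k$ are independent fair bits. Every resulting model belongs to $\mathcal P$.

Each bit affects only its own $J_k$ observations. The largest probability of guessing all the bits is therefore $\prod_{k\text{ odd}}(1-\pi_k)$, where $\pi_k$ is half the integral in Lemma S.1 with $J=J_k$ and $c=\mathcal C_k$. We have
$$
J_k\mathcal C_k\le x+\bar{\mathcal C},\qquad J_k(e^{\mathcal C_k}-1)\le e^{\bar{\mathcal C}}(x+\bar{\mathcal C}).
$$
With $\theta=\epsilon/4$, the lemma gives $\pi_k\ge2e^{-(1+\epsilon)x}$ once $x\ge x_0(\epsilon,\bar{\mathcal C})$. There are at least $K/2$ bits, so the product is at most $\exp\{-Ke^{-(1+\epsilon)x}\}$.

If $2\mathcal C_k|\hat z_k-z_k|<x$ for all $k$, then $|\hat z_k-z_k|<J_k/2$, and rounding to the nearer candidate recovers every bit. This proves the first claim.

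For the second claim, let $\Pi_V$ be the projection on $V$, and apply the same construction in $V$ to the projected moments. It remains to lift each segment law to $\mathcal H$. Given the segment parameters $(\mu,\Sigma)$ and a projected variable $X$, put
$$
Y=\mu+\Sigma\Pi_V(\Pi_V\Sigma\Pi_V)^{-1}(X-\Pi_V\mu),
$$
with the inverse taken on $V$. Then $\Pi_VY=X$ and $EY=\mu$. Its covariance is at most $\Sigma\Pi_V(\Pi_V\Sigma\Pi_V)^{-1}\Pi_V\Sigma\preceq\Sigma$. The lifted models therefore belong to $\mathcal P$. $\square$

### S.9 Proof of Theorem 4.3

We first show that Assumption 4.1 implies
$$
\sup_{n,k}\mathcal C_k<\infty,\qquad\lim_{\gamma\downarrow0}\ \inf_{n,k}\ \mathcal C_k^\gamma/\mathcal C_k=1. \tag{S.6}
$$

Under (ii), let $c>0$ be the lower bound on the eigenvalues. Then $D_t\le M^2/c$ and $D_t^\gamma\ge D_t/(1+\gamma/c)$. So (S.6) follows from (F1).

Under (i), it suffices to treat one adjacent pair of operators, because there are finitely many. Since $\bar\Sigma_t\succeq2t(1-t)\bar\Sigma_{1/2}$, there is a constant $R$ such that
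$$
q_t^\gamma(v):=t(1-t)D_t^\gamma(v)\le R\|v\|^2\qquad\text{for all }v\in\mathbb S_0,\ t\in(0,1),\ \gamma\ge0 .
$$
Here $D_t^\gamma(v)$ is evaluated at the jump $v$. For $a\in[0,M]$ and unit vectors $v\in\mathbb S_0$, define
$$
\Psi_\gamma(a,v)=\sup_s\int\frac{q_t^\gamma(v)}{1+a^2q_t^\gamma(v)}\rho_s(dt).
$$
The $q_t^\gamma$ are uniformly bounded quadratic forms on $\mathbb S_0$, so the integrands are uniformly Lipschitz in $(a,v)$. Hence each $\Psi_\gamma$ is continuous on a compact set. Also $\Psi_0>0$, and $\Psi_\gamma\uparrow\Psi_0$ by (F2) and monotone convergence. Dini's theorem gives $\Psi_\gamma/\Psi_0\to1$ uniformly.

At the jump $av$, we have $\mathcal C^\gamma=-\log\{1-a^2\Psi_\gamma(a,v)\}$ and $a^2\Psi_0\le RM^2/(1+RM^2)$. It follows that $\mathcal C\le\log(1+RM^2)$ and
$$
\mathcal C-\mathcal C^\gamma\le(1+RM^2)(1-\Psi_\gamma/\Psi_0)\,\mathcal C .
$$
This proves (S.6).

*Upper bound.* Fix $\epsilon\in(0,1)$. By (S.6), choose $\gamma$ such that $\mathcal C_k\le(1+\epsilon)\mathcal C_k^\gamma$ for all $n$ and $k$. Condition (4.2) holds eventually with $\beta=\alpha/6$. Theorem 4.1(a), with levels $(\alpha/2,\alpha/6)$, gives
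$$
R_n\le(1+\epsilon)^2\log(24K/\alpha).
$$

*Lower bound.* Put $x=(1-\epsilon)\log(K/\alpha)$, which tends to infinity. Since $D_t\ge\kappa^2/M^2$, taking $s=1/2$ gives
$$
\mathcal C_k\ge\tfrac12\log\{1+\kappa^2/(4M^2)\}.
$$
Together with $\kappa\le M$, $K\le n/d$ and the signal condition, this shows that $x\le d\min_k\mathcal C_k$ eventually. So Theorem 4.2 applies.

Eventually we also have $Ke^{-(1+\epsilon)x}=\alpha(K/\alpha)^{\epsilon^2}\ge4\alpha$. The worst-case error probability is then at least $1-e^{-4\alpha}$, which exceeds $\alpha$ because $\alpha\le1/2$. Thus $R_n\ge x$. Letting $\epsilon\downarrow0$ completes the proof. $\square$
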